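\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\diam}{diam}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Homogeneous Artificial Neural Network of Logarithmic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyakov's homogeneous universal approximation theorem states that a homogeneous artificial neural network (ANN) with one hidden layer approximates any continuous generalized homogeneous function globally. It gives no bound on the number of neurons. This paper shows that $O(\ln(1/\epsilon))$ neurons give the relative precision $\epsilon$ for \textit{all} continuous homogeneous functions, once the homogeneous norm and the activation function are suitably fixed. The constant does not depend on the function, and no smoothness is assumed. For standard and weighted dilations in $\R^n$, the width $2n^4\lceil 2n\ln(1/\epsilon)\rceil$ is sufficient. The norm is locally Lipschitz continuous away from the origin, and any given norm and activation acquire logarithmic width after an arbitrarily small perturbation. For $n\geq3$, no bound independent of the function exists if the unit sphere is an ellipsoid, or if the norm is continuously differentiable and the contributions of the neurons stay bounded.
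\end{abstract}

\section{Introduction}

\subsection{State of the art}
A function that is homogeneous with respect to a dilation $\dn$ is determined by its degree $\nu$ and its values on a sphere. Polyakov \cite{Polyakov2023} used this fact to design the homogeneous ANN
\begin{equation}\label{eq:hANN}
h_\epsilon(x)=\|x\|_{\dn}^{\nu}\,C\sigma\big(A\dn(-\ln\|x\|_{\dn})x+b\big),
\end{equation}
where $A\in\R^{N\times n}$, $b\in\R^N$, $C\in\R^{1\times N}$, $\|\cdot\|_{\dn}$ is a homogeneous norm, and the activation $\sigma$ acts on each component. His main result \cite[Theorem 3]{Polyakov2023} covers every continuous non-polynomial $\sigma$ and every homogeneous norm. Given a continuous $\dn$-homogeneous function $h$ of degree $\nu$ and $\epsilon>0$, it provides a network such that
\begin{equation}\label{eq:error}
|h(x)-h_\epsilon(x)|\leq\epsilon\|x\|_{\dn}^{\nu},\quad\forall x\in\R^n\backslash\{\zero\}.
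\end{equation}
The width $N$ depends on $h$ and $\epsilon$ in an unspecified way. For the standard dilation, related density theorems are known for unbiased ReLU networks \cite{BHK}, for homogeneous Lyapunov functions together with their derivatives \cite{Liu}, and for gradients of convex homogeneous functions \cite{Gowda}.

Bounds on $N$ can be imported from the theory of conventional ANNs, but they require smoothness of $h$ and grow as a power of $1/\epsilon$. On a ball in $\R^n$, functions with $r$ bounded derivatives are approximated by $O(\epsilon^{-n/r})$ smooth neurons \cite{Mhaskar}. A specially designed activation lowers this to $O(\epsilon^{-(n-1)/r})$ \cite{MP}. No activation does better, because the same order is necessary for sums of arbitrary ridge functions $g_j(a_j^\top x)$ \cite{Maiorov,GMMR}. For merely continuous functions the convergence can be arbitrarily slow \cite{Almira}.

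The known ways around these lower bounds leave the class of shallow networks. With two or more hidden layers and a special activation, a fixed number of neurons is enough \cite{MP,Yarotsky,CWW}. One may also feed a shallow network with a whole family of Kolmogorov--Ostrand inner functions \cite{Ismailov2026}. For ridge functions with prescribed directions on a given compact set there are abstract criteria of density and representability \cite{Ismailov2021}. We know of no earlier construction of a closed hypersurface in $\R^n$, $n\geq3$, on which the number of ridge functions needed for a given precision is independent of the function.

The network \eqref{eq:hANN} contains one design element that a conventional ANN lacks, namely the scalar function $\|\cdot\|_{\dn}$. We show that its choice changes the order of approximation from polynomial to exponential.

\subsection{Basic idea of the approximation}
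The hidden layer of \eqref{eq:hANN} only sees the unit sphere $S=\{x:\|x\|_{\dn}=1\}$. Suppose that $S$ is a polyhedral surface whose facets are very small, have only a few different normals, and lie in hyperplanes with generic offsets. Take a facet with the normal $\ell$ and $M$ directions very close to $\ell$. For each direction there is a thin slab that contains the facet and misses all parallel facets. Away from the facet these slabs fan out, so at most $n-1$ of them overlap. The mean of their indicator functions therefore equals $1$ on the facet and is at most $(n-1)/M$ far from it.

The same $M$ directions serve all facets with the normal $\ell$, however many there are. Hence a bounded number of ridge functions reduces the uniform norm of a slowly varying function by a fixed factor. If $S$ has this shape at arbitrarily small scales, then the step can be repeated for the residual, and the error decays geometrically.

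Iterating a rough approximation is the scheme of the standard proofs of Kolmogorov's superposition theorem \cite{Kolmogorov,Kahane}, and replacing a ridge function by a few special neurons is due to Maiorov and Pinkus \cite{MP}. In Kolmogorov's theorem the inner functions are nonlinear and are chosen independently of each other. Here they are linear. The only freedom is the shape of one hypersurface, which must meet every orbit of the dilation exactly once.

\subsection{Contributions}
\begin{itemize}
\item For every linear dilation we construct a locally Lipschitz homogeneous norm with the following property. If $|h|\leq1$ on $S$, then \eqref{eq:error} is attained with $O(\ln(1/\epsilon))$ directions of the rows of $A$ for every continuous non-polynomial activation, and with $O(\ln(1/\epsilon))$ neurons for a generic continuous activation. The constant is explicit and polynomial in $n$ (Theorems \ref{thm:norm} and \ref{thm:main}).
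\item The pairs of a norm and an activation that give logarithmic width are uniformly dense among all pairs admitted in \cite[Theorem 3]{Polyakov2023} (Corollary \ref{cor:upgrade}).
\item Neither the norm nor the activation can be left arbitrary. For networks with bounded terms, which include those of Theorem \ref{thm:main}, Lipschitz continuity of the norm cannot be raised to continuous differentiability when $n\geq3$ (Section 4).
\end{itemize}

\subsection{Structure of the paper}
Section 2 recalls generalized homogeneity and constructs the norm. Section 3 proves the approximation theorem. Section 4 contains the negative results, and Section 5 gives examples.

\subsection{Notation}
Throughout, $n\geq2$; $\zero$ is the zero vector; $|\cdot|$ is the Euclidean norm; $\interior B$ and $\partial B$ are the interior and the boundary of $B\subset\R^n$; $C(S)$ is the space of real continuous functions on a compact set $S$, with the norm $\|f\|_S=\max_S|f|$; $\mathcal R_N$ is the set of all functions $x\mapsto\sum_{j=1}^Ng_j(a_j^\top x)$ with $a_j\in\R^n$ and $g_j\in C(\R,\R)$.

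\section{Generalized Homogeneity}

\subsection{Linear dilation and homogeneous norm}
We use the terminology of \cite{Polyakov2020,Polyakov2023}. A \textit{linear dilation} is a group $\dn(s)=e^{sG_{\dn}}$, $s\in\R$, where all eigenvalues of $G_{\dn}\in\R^{n\times n}$ have positive real parts. We put
\[
\omega_{\dn}=\max\left\{\tfrac{|\mathrm{Im}\,\lambda|}{\mathrm{Re}\,\lambda}:\ \lambda\text{ is an eigenvalue of }G_{\dn}\right\}.
\]
Thus $\omega_{\dn}=0$ for the standard dilation ($G_{\dn}=I_n$) and for weighted dilations ($G_{\dn}$ diagonal).

A function $h$ is \textit{$\dn$-homogeneous of degree} $\nu$ if $h(\dn(s)x)=e^{\nu s}h(x)$ for all $s\in\R$ and $x\neq\zero$. A \textit{$\dn$-homogeneous norm} $\|\cdot\|_{\dn}$ is a continuous, even, positive definite function on $\R^n$ that is $\dn$-homogeneous of degree $1$. As in \cite{Polyakov2023}, no triangle inequality is required. The unit sphere $S$ of such a norm is compact, and $\pi_{\dn}(x)=\dn(-\ln\|x\|_{\dn})x$ belongs to $S$ for $x\neq\zero$. Every $\dn$-homogeneous function of degree $\nu$ satisfies
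\begin{equation}\label{eq:polar}
h(x)=\|x\|_{\dn}^{\nu}\,h(\pi_{\dn}(x)),\quad x\neq\zero.
\end{equation}
Every linear dilation has a homogeneous norm that is continuously differentiable on $\R^n\backslash\{\zero\}$ and whose unit sphere is an ellipsoid. This is the canonical homogeneous norm induced by a suitable weighted Euclidean norm \cite[Corollary 1 and Lemma 1]{Polyakov2023}.

\subsection{Terraced homogeneous norm}
\begin{definition}\label{def:terrace}
Let $S\subset\R^n$ be compact, $m\in\N$ and $\delta>0$. An $(m,\delta)$-terracing of $S$ consists of a number $\gamma\in(0,1]$ and a finite family of points $p_\alpha\in\R^n$ and unit vectors $\ell_\alpha\in\R^n$, with at most $m$ different vectors among the $\ell_\alpha$, such that
\begin{itemize}
\item[(T1)] for each $x\in S$ there is $\alpha$ with $|x-p_\alpha|<\delta$ and $|\ell_\alpha^\top(x-p_\alpha)|<\delta\gamma$;
\item[(T2)] for each $x\in\R^n$ there are at most $n$ indices $\alpha$ with $|\ell_\alpha^\top(x-p_\alpha)|\leq\gamma$.
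\end{itemize}
The set $S$ is $m$-terraced if it has an $(m,\delta)$-terracing for every $\delta>0$. A homogeneous norm is $m$-terraced if its unit sphere is.
\end{definition}

Condition (T1) says that $S$ lies in a certain open set, so it survives small perturbations of $S$. We shall enlarge the unit ball infinitely many times by attaching small polyhedral cones to it. The following cone condition ensures that each enlarged set is again the unit ball of a homogeneous norm.

Fix numbers $\kappa,R>0$ and unit vectors $u_1,\dots,u_q$, to be specified in the proof of Theorem \ref{thm:norm}. For each $j$, let the unit vectors $w_{j1},\dots,w_{jn}$ be the vertices of a regular simplex centered at $\zero$ in the hyperplane $u_j^\perp$. Put $u_{-j}=-u_j$ and $w_{-j,i}=-w_{ji}$. For $j=\pm1,\dots,\pm q$ and $\tau\geq0$ define
\begin{gather*}
\ell_{ji}(\tau)=u_j+\tau w_{ji},\qquad K_j(\tau)=\{z:\ell_{ji}(\tau)^\top z\leq0,\ i=1,\dots,n\},\\
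I(x)=\{j:u_j^\top G_{\dn}x>\kappa\},\qquad K(x,\tau)=\bigcap_{j\in I(x)}K_j(\tau),
\end{gather*}
where an empty intersection is $\R^n$. Notice that $K(-x,\tau)=-K(x,\tau)$. The number $\max_iw_{ji}^\top z$ is positive unless $z$ is parallel to $u_j$, in which case it is zero. Therefore the cones strictly narrow as $\tau$ grows:
\begin{equation}\label{eq:narrow}
K_j(\tau')\backslash\{\zero\}\subset\interior K_j(\tau),\quad0\leq\tau<\tau'.
\end{equation}
Put $\tau_*=\min\{1,\kappa/(2R)\}$. If $0\leq\tau\leq\tau_*$, $|G_{\dn}x|\leq R$ and $j\in I(x)$, then
\begin{equation}\label{eq:transversal}
\ell_{ji}(\tau)^\top G_{\dn}x\geq\kappa/2,\qquad1\leq|\ell_{ji}(\tau)|\leq2.
\end{equation}

\begin{definition}
Let $0\leq\tau\leq\tau_*$. A compact set $B\subset\R^n$ is $\tau$-admissible if $B=-B$, $\zero\in\interior B$, $|G_{\dn}x|<R$ on $B$, and for each $x\in\partial B$ there is $r>0$ such that $x+z\in B$ whenever $z\in K(x,\tau)$ and $|z|\leq r$.
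\end{definition}

\begin{lemma}\label{lem:gauge}
If $B$ is $\tau$-admissible, then
\[
V_B(x)=\inf\{e^s:\dn(-s)x\in B\}
\]
is a $\dn$-homogeneous norm with the unit ball $B$ and the unit sphere $\partial B$. For each $x\neq\zero$ and all sufficiently small $z\in\R^n$,
\begin{equation}\label{eq:dini}
\ln V_B(x+z)-\ln V_B(x)\leq\tfrac5\kappa\,|\dn(-\ln V_B(x))z|.
\end{equation}
\end{lemma}
\begin{proof}
Let $x\in\partial B$. By \eqref{eq:transversal}, the vector $\dn(-s)x-x=-sG_{\dn}x+O(s^2)$ lies in $\interior K(x,\tau)$ for small $s>0$. Hence $\dn(-s)x\in\interior B$ for such $s$. The same is trivially true for $x\in\interior B$. Since $B$ is closed, the curve $s\mapsto\dn(-s)x$, $s\geq0$, cannot leave $B$. The homeomorphisms $\dn(-s)$, $s\geq0$, then map $\interior B$ into itself, and consequently $\dn(-s)B\subset\interior B$ for all $s>0$.

It follows that $\{V_B\leq e^s\}=\dn(s)B$ is closed and $\{V_B<e^s\}=\dn(s)\interior B$ is open. So $V_B$ is continuous and $\{V_B=1\}=\partial B$. It is even and homogeneous by definition, finite because $\zero\in\interior B$, and positive definite because $B$ is bounded.

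By homogeneity it suffices to prove \eqref{eq:dini} for $x\in\partial B$. Put $s=5|z|/\kappa$ and
\[
y=\dn(-s)(x+z)-x=z-sG_{\dn}x+O(|z|^2).
\]
For $j\in I(x)$, the inequalities \eqref{eq:transversal} give $\ell_{ji}(\tau)^\top y\leq2|z|-\frac52|z|+O(|z|^2)$. Thus, for small $z$, we have $y\in K(x,\tau)$ and $x+y\in B$. This means that $\ln V_B(x+z)\leq s$.
\end{proof}

The next lemma is the inductive step. The number of normals in it does not depend on the complexity of $B$.

\begin{lemma}\label{lem:refine}
Let $B$ be $\tau$-admissible, $\tau<\tau'\leq\tau_*$ and $\delta,\eta>0$. Then there is a $\tau'$-admissible set $B'$ such that $B\subset B'\subset\dn(\eta)B$ and $\partial B'$ has a $(qn,\delta)$-terracing.
\end{lemma}
\begin{proof}
Decreasing $\eta$, we may assume that $|G_{\dn}x|<R$ on $\dn(\eta)B$. For $p\in\partial B$ choose $r_p\in(0,\delta/2)$ such that, for all $|z|\leq2r_p$,
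\[
I(p)\subset I(p+z)\qquad\text{and}\qquad z\in K(p,\tau)\ \Rightarrow\ p+z\in B.
\]
For a family $c=(c_{ji})$ of non-negative offsets, consider
\[
Q_p(c)=\{p+z:\ |z|\leq r_p,\ \ \ell_{ji}(\tau')^\top z\leq c_{ji}\ \text{ for }j\in I(p),\ i=1,\dots,n\}.
\]
By \eqref{eq:narrow}, $Q_p(0)\backslash\{p\}\subset\interior B$. Also $B\subset\interior(\dn(\eta)B)$ by Lemma \ref{lem:gauge}. The compact sets $Q_p(c)$ decrease to $Q_p(0)$ as $c\downarrow0$. Hence there is $\eta_p\in(0,\delta/2)$ such that
\begin{equation}\label{eq:cap}
Q_p(c)\subset\dn(\eta)B,\qquad\{x\in Q_p(c):|x-p|=r_p\}\subset\interior B
\end{equation}
whenever all $c_{ji}\leq\eta_p$.

If all offsets equal $\eta_p/2$, then $Q_p(c)$ is a neighborhood of $p$. Select a finite set $P\subset\partial B$ for which the interiors of these neighborhoods cover $\partial B$. The covering persists for any offsets $c_{pji}\in(\eta_p/2,\eta_p)$. Consider the indexed family of the hyperplanes
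\[
H_{pji}=\{x:\ell_{ji}(\tau')^\top(x-p)=c_{pji}\},\quad p\in P,\ j\in I(p),\ i=1,\dots,n,
\]
and of their reflections $-H_{pji}$.

We claim that, for almost all offsets, no $n+1$ members of this family have a common point. If the members include both $H_{pji}$ and $-H_{pji}$, then a common point forces $c_{pji}=-\ell_{ji}(\tau')^\top p$. Otherwise they involve $n+1$ different offsets. Their normals are linearly dependent, so a common point forces a non-trivial affine equation for these offsets. There are finitely many such equations, which proves the claim.

Fix such offsets, denote the resulting sets by $Q_p$, and put
\[
B'=B\cup\bigcup_{p\in P}\big(Q_p\cup(-Q_p)\big).
\]
This set is compact and symmetric, $B\subset\interior B'$, and $B'\subset\dn(\eta)B$. Let $x\in\partial B'$. Then $x\notin B$, and by symmetry we may assume that $x\in Q_p$ for some $p\in P$. From \eqref{eq:cap} we obtain $|x-p|<r_p$. Since $K(x,\tau')\subset K(p,\tau')$, we have $x+z\in Q_p$ for all small $z\in K(x,\tau')$. Thus $B'$ is $\tau'$-admissible.

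Moreover, $x\notin\interior Q_p$, so $x\in H_{pji}$ for some $j$ and $i$. The orthogonal projection of $p$ on $H_{pji}$ is at a distance less than $r_p+\eta_p<\delta$ from $x$. Let the points $p_\alpha$ be these projections and their reflections, one for each member of the family, and let $\ell_\alpha$ be the corresponding unit normals. After a choice of signs, at most $qn$ of the normals are different. Condition (T1) holds for every $\gamma>0$, since $x$ lies exactly on the hyperplane.

Finally, any $n+1$ of the equations $\ell_\alpha^\top(x-p_\alpha)=0$ are inconsistent, so some linear combination of their left-hand sides is identically $1$. The largest of their absolute values is therefore bounded below on $\R^n$ by a positive constant. Hence (T2) holds for small $\gamma$.
\end{proof}

\begin{theorem}\label{thm:norm}
Let $\dn$ be a linear dilation in $\R^n$.
\begin{itemize}
\item[1)] There is an $m$-terraced $\dn$-homogeneous norm with $m\leq(1+\omega_{\dn})n^2$.
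\item[2)] For any $\dn$-homogeneous norm $W$ and any $\eta>0$ there are $m\in\N$ and an $m$-terraced $\dn$-homogeneous norm $\|\cdot\|_{\dn}$ such that $e^{-\eta}W\leq\|\cdot\|_{\dn}\leq e^{\eta}W$.
\end{itemize}
In both cases the norm is locally Lipschitz continuous on $\R^n\backslash\{\zero\}$.
\end{theorem}
\begin{proof}
Suppose first that $\kappa,R,u_1,\dots,u_q$ and a $\tau_0$-admissible set $B_0$ with $\tau_0<\tau_*$ are given. Fix $\eta>0$ and $\tau_0<\tau_1<\dots<\tau_*$, and put $\eta_1=\eta/4$. For $k=1,2,\dots$, Lemma \ref{lem:refine} gives a $\tau_k$-admissible set $B_k$ with $B_{k-1}\subset B_k\subset\dn(\eta_k)B_{k-1}$ and a $(qn,1/k)$-terracing of $\partial B_k$. By compactness there is $s_k>0$ such that the same data form a terracing of
\[
\Sigma_k=\bigcup_{0\leq s\leq s_k}\dn(s)\partial B_k.
\]
We continue with $\eta_{k+1}=\frac12\min\{\eta_k,s_k\}$.

The norms $V_k=V_{B_k}$ satisfy $e^{-\eta_k}V_{k-1}\leq V_k\leq V_{k-1}$. So they converge, uniformly on compact sets, to a $\dn$-homogeneous norm $V$, and
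\[
e^{-\eta/2}V_0\leq V\leq V_0,\qquad e^{-s_k}V_k\leq V\leq V_k,\quad k\geq1.
\]
The unit sphere of $V$ lies in every $\Sigma_k$. Thus $V$ is $qn$-terraced. On a closed Euclidean ball not containing $\zero$, the matrices $\dn(-\ln V_k(x))$ are bounded uniformly in $x$ and $k$. By \eqref{eq:dini}, the upper Dini derivatives of the continuous functions $\ln V_k$ in all unit directions have a common upper bound on this ball. Hence these functions have a common Lipschitz constant there, which $\ln V$ inherits. It remains to choose $B_0$.

1) By the real Jordan form, in a suitable basis $G_{\dn}=G_0+E$, where $E$ is as small as we wish and $G_0$ is a fixed block diagonal matrix with blocks $(\rho)$ and $\left(\begin{smallmatrix}\rho&-\mu\\\mu&\rho\end{smallmatrix}\right)$, $\rho>0$, $|\mu|\leq\omega_{\dn}\rho$. Put $k=\lfloor2\omega_{\dn}\rfloor+2$. In this basis, let $B_0$ be the product of a segment $[-1,1]$ for each block of size one and a centered regular $2k$-gon of inradius $1$ for each block of size two. If $x$ lies on a facet with the outer unit normal $u$, then, for the corresponding block,
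\[
u^\top G_0x\geq\rho\left(1-\omega_{\dn}\tan\tfrac{\pi}{2k}\right)\geq\rho\left(1-\tfrac{2\omega_{\dn}}{k}\right)>0.
\]
For small $E$, the vector field $G_{\dn}x$ therefore points strictly outward on each closed facet. This property does not depend on the basis. The polytope has $q\leq kn/2\leq(1+\omega_{\dn})n$ pairs of opposite facets.

Let $\pm u_1,\dots,\pm u_q$ be its outer unit normals in the original coordinates. Take $R>\max_{B_0}|G_{\dn}x|$, and take $\kappa>0$ so small that $u_j^\top G_{\dn}x>\kappa$ on the $j$-th facet for every $j$. For $x\in\partial B_0$, the set $I(x)$ then contains the indices of all facets through $x$. So $B_0$ is $0$-admissible.

2) Let $V_c$ be a continuously differentiable canonical homogeneous norm, and let $\pi_c$ be the projector on its unit sphere. Then $W=V_c\cdot(W\circ\pi_c)$. Approximating $W$ on this sphere by an even polynomial, we obtain a homogeneous norm $V_0$ that is continuously differentiable on $\R^n\backslash\{\zero\}$ and satisfies $e^{-\eta/2}W\leq V_0\leq e^{\eta/2}W$.

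Put $B_0=\{V_0\leq1\}$ and $\mathbf n(x)=\nabla V_0(x)/|\nabla V_0(x)|$. Euler's identity $\nabla V_0(x)^\top G_{\dn}x=V_0(x)$ gives $\kappa>0$ with $\mathbf n(x)^\top G_{\dn}x\geq3\kappa$ on $\partial B_0$. Take $R>\max_{B_0}|G_{\dn}x|$ and $\tau_0=\tau_*/2$. All cones $K_j(\tau_0)$ are congruent, whatever the vectors $u_j$ are. So \eqref{eq:narrow} gives $c>0$, depending only on $n$ and $\tau_0$, such that $u_j^\top z\leq-2c|z|$ on $K_j(\tau_0)$.

Choose $u_1,\dots,u_q$ so that every unit vector is within $\min\{c,\kappa/R\}$ of one of them. If $x\in\partial B_0$ and $u_j$ is this close to $\mathbf n(x)$, then $j\in I(x)$, and $\mathbf n(x)^\top z\leq-c|z|$ on $K(x,\tau_0)$. Since $V_0$ is differentiable at $x$, we have $x+z\in B_0$ for all small $z\in K(x,\tau_0)$. Thus $B_0$ is $\tau_0$-admissible.
\end{proof}

\section{Homogeneous ANNs}

\subsection{Ridge functions on a terraced sphere}
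From now on $\theta=1-\frac1{2n}$.

\begin{lemma}\label{lem:step}
Let $S\subset\R^n$ be $m$-terraced, and let $\mathcal F$ be a compact subset of the closed unit ball of $C(S)$. Then there are vectors $a_1,\dots,a_{2mn^2}\in\R^n$ and a bounded linear operator $T$ on $C(S)$ such that, for every $f\in\mathcal F$,
\[
\|f-Tf\|_S\leq\theta,\qquad Tf(x)=\sum_{j=1}^{2mn^2}g_j(a_j^\top x),
\]
where $g_j\in C(\R,\R)$ and $|g_j(a_j^\top x)|\leq\frac1{2n^2}$ for $x\in S$.
\end{lemma}
\begin{proof}
Put $M=2n^2$. Normalize the vectors $(t^{n-1},\dots,t,1)^\top$ for $M$ different values $t\in(0,1/2)$ to obtain unit vectors $v_1,\dots,v_M$. Their last components exceed $1/2$, and any $n$ of them are linearly independent. So there is $c_0\geq1$ such that
\begin{equation}\label{eq:frame}
|y|\leq c_0\max_{j\in J}|v_j^\top y|
\end{equation}
for all $y\in\R^n$ and all sets $J$ of $n$ indices.

Let $D=1+\diam S$ and $r=5D\delta$. Using equicontinuity, choose $\delta\in(0,1/10]$ so small that
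\begin{equation}\label{eq:osc}
|f(x)-f(y)|\leq\tfrac1{2n^2}\quad\text{for }f\in\mathcal F,\ \ x,y\in S,\ \ |x-y|\leq3c_0r.
\end{equation}
Take an $(m,\delta)$-terracing of $S$. We may discard each $p_\alpha$ whose distance from $S$ is at least $\delta$. For the remaining indices choose $y_\alpha\in S$ with $|y_\alpha-p_\alpha|<\delta$. Then $|x-p_\alpha|\leq D$ on $S$.

For each vector $\ell$ that occurs among the $\ell_\alpha$, fix an orthogonal matrix $O_\ell$ with $O_\ell\ell=e_n:=(0,\dots,0,1)^\top$ and define
\[
L_\ell z=O_\ell\big(z-(\ell^\top z)\ell\big)+\tfrac{4D}{\gamma}(\ell^\top z)e_n.
\]
The two terms are orthogonal and $4D/\gamma\geq1$, so $|L_\ell z|\geq|z|$. Let $\psi\in C(\R,[0,1])$ be equal to $1$ on $[-r,r]$ and to $0$ outside $(-2r,2r)$. Put
\[
\varphi_\alpha(x)=\frac1M\sum_{j=1}^M\psi\big(v_j^\top L_{\ell_\alpha}(x-p_\alpha)\big)\in[0,1].
\]
For $x\in S$ and $z=x-p_\alpha$ the following three properties hold.
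\begin{itemize}
\item[a)] If $|z|<\delta$ and $|\ell_\alpha^\top z|<\delta\gamma$, then $|L_{\ell_\alpha}z|\leq\delta+4D\delta\leq r$. So $\varphi_\alpha(x)=1$.
\item[b)] If $|\ell_\alpha^\top z|>\gamma$, then $|v_j^\top L_{\ell_\alpha}z|\geq2D-|z|\geq D\geq2r$ for every $j$. So all $M$ terms of $\varphi_\alpha(x)$ vanish.
\item[c)] If $|z|>2c_0r$, then $\varphi_\alpha(x)\leq(n-1)/M$. Indeed, $n$ non-zero terms would give $|z|\leq|L_{\ell_\alpha}z|\leq2c_0r$ by \eqref{eq:frame}.
\end{itemize}
Define
\[
Tf=\frac1n\sum_\alpha f(y_\alpha)\varphi_\alpha.
\]
Collecting the terms with the same $\ell$ and $j$, we write $Tf$ as a sum of at most $mM$ continuous ridge functions with the directions $L_\ell^\top v_j$. We add zero terms if there are fewer. By b) and (T2), at most $n$ indices $\alpha$ contribute at a given $x\in S$. So each of these ridge functions is bounded on $S$ by $\|f\|_S/M$.

Let $f\in\mathcal F$ and $x\in S$. Call an index with $\varphi_\alpha(x)\neq0$ \textit{near} if $|x-p_\alpha|\leq2c_0r$, and \textit{far} otherwise. Let $u$ be the sum of $\varphi_\alpha(x)$ over the near indices. By (T1) and a), some near index has $\varphi_\alpha(x)=1$. Hence $1\leq u\leq n$, and there are at most $n-1$ far indices. We have
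\[
f(x)-Tf(x)=\Big(1-\frac un\Big)f(x)+\sum_{\text{near}}\frac{f(x)-f(y_\alpha)}n\varphi_\alpha(x)-\sum_{\text{far}}\frac{f(y_\alpha)}n\varphi_\alpha(x).
\]
Near indices satisfy $|x-y_\alpha|\leq3c_0r$. Therefore \eqref{eq:osc} and c) give
\[
|f(x)-Tf(x)|\leq1-\frac1n+\frac1{2n^2}+\frac{(n-1)^2}{2n^3}\leq1-\frac1{2n}.\qedhere
\]
\end{proof}

\subsection{Homogeneous universal approximation theorem with logarithmic width}
We say that $\sigma\in C(\R,\R)$ \textit{has dense translates} if the functions $\sigma(\cdot+b)$, $b\in\R$, are dense in $C(\R,\R)$ for uniform convergence on compact sets. Such functions go back to Birkhoff \cite{Birkhoff}, and they are generic in the sense of Baire. Indeed, fix $k\in\N$ and a polynomial with rational coefficients. The functions $\sigma$ having a translate at a distance less than $1/k$ from this polynomial on $[-k,k]$ form an open set. This set is dense, since $\sigma$ can be modified far from the origin. A real-analytic example is given in Section 5.

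\begin{theorem}\label{thm:main}
Let $\dn$ be a linear dilation in $\R^n$, and let $\|\cdot\|_{\dn}$ be an $m$-terraced $\dn$-homogeneous norm with the unit sphere $S$. (By Theorem \ref{thm:norm}, a locally Lipschitz one exists with $m\leq(1+\omega_{\dn})n^2$.) For $\epsilon\in(0,1)$ put
\begin{equation}\label{eq:width}
N_\epsilon=2mn^2\left\lceil2n\ln\tfrac1\epsilon\right\rceil.
\end{equation}
If $h\in C(\R^n\backslash\{\zero\},\R)$ is $\dn$-homogeneous of degree $\nu\in\R$ and $\|h\|_S\leq1$, then there are vectors $a_1,a_2,\ldots\in\R^n$ such that the following claims hold for every $\epsilon\in(0,1)$.
\begin{itemize}
\item[1)] There are $g_j\in C(\R,\R)$, independent of $\epsilon$, such that
\[
\Big|h(x)-\|x\|_{\dn}^\nu\sum_{j=1}^{N_\epsilon}g_j\big(a_j^\top\pi_{\dn}(x)\big)\Big|\leq\epsilon\|x\|_{\dn}^\nu,\quad\forall x\neq\zero.
\]
\item[2)] For every non-polynomial $\sigma\in C(\R,\R)$, the estimate \eqref{eq:error} holds for a homogeneous ANN \eqref{eq:hANN} in which each row of $A$ is a multiple of one of $a_1^\top,\dots,a_{N_\epsilon}^\top$.
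\item[3)] If $\sigma$ has dense translates, then \eqref{eq:error} holds for a homogeneous ANN \eqref{eq:hANN} with
\[
N=N_\epsilon,\qquad A=(a_1,\dots,a_N)^\top,\qquad C=(1,\dots,1)
\]
and some $b\in\R^N$. Moreover, $|\sigma(a_j^\top y+b_j)|\leq1$ for all $y\in S$ and $j=1,\dots,N$.
\end{itemize}
The vectors $a_j$ can be taken the same for all $h$ whose restrictions to $S$ belong to a given compact subset of the closed unit ball of $C(S)$.
\end{theorem}
\begin{proof}
Let $\mathcal F_0$ be the given compact set, or $\mathcal F_0=\{h|_S\}$ for a single function. For $k\geq0$, let $T_k$ be the operator that Lemma \ref{lem:step} gives for $\mathcal F_k$, and put
\[
\mathcal F_{k+1}=\{\theta^{-1}(f-T_kf):f\in\mathcal F_k\}.
\]
This is again a compact subset of the closed unit ball. List the directions of $T_0,T_1,\dots$ consecutively as $a_1,a_2,\dots$. They depend on $\mathcal F_0$ and not on the particular $h$.

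Put $f_0=h|_S$ and $f_{k+1}=\theta^{-1}(f_k-T_kf_k)$. For $K=\lceil2n\ln(1/\epsilon)\rceil$ we obtain
\begin{equation}\label{eq:geom}
\Big\|f_0-\sum_{k=0}^{K-1}\theta^kT_kf_k\Big\|_S=\theta^K\|f_K\|_S\leq\theta^K<e^{-K/(2n)}\leq\epsilon.
\end{equation}
The sum has the form $\sum_{j=1}^{N_\epsilon}g_j(a_j^\top y)$, and each of its terms is bounded on $S$ by $\frac1{2n^2}$. Substituting $y=\pi_{\dn}(x)$ and using \eqref{eq:polar}, we obtain claim 1).

Since \eqref{eq:geom} is strict, the estimate remains valid if each $g_j$ is replaced by a function that differs from it by at most $(\epsilon-\theta^K)/N_\epsilon<1/2$ on the compact set $\{a_j^\top y:y\in S\}$. For a continuous non-polynomial $\sigma$, finite linear combinations of the functions $t\mapsto\sigma(\lambda t+\beta)$ are dense in $C(\R,\R)$ \cite{Leshno}. This gives claim 2). If $\sigma$ has dense translates, then a single function $t\mapsto\sigma(t+b_j)$ suffices for each $j$, and its absolute value on that compact set is at most $\frac1{2n^2}+\frac12\leq1$. This gives claim 3).
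\end{proof}

The condition $\|h\|_S\leq1$ is only a normalization. For any continuous homogeneous $h$ and any $N\geq1$, claim 3) yields a network with at most $N$ neurons whose error does not exceed
\[
\|h\|_S\,\exp\Big(-\frac1{2n}\Big\lfloor\frac N{2mn^2}\Big\rfloor\Big)\,\|x\|_{\dn}^\nu,\quad\forall x\neq\zero.
\]
\textit{The regularity of $h$ affects the values of the parameters, but not their number.} For a compact class, such as a H\"older ball, the matrices $A$ and $C$ are fixed in advance and only the bias $b$ depends on the function. The norm depends only on the dilation, and one activation serves all dilations and dimensions.

\subsection{Upgrade of a given norm and activation function}
\begin{corollary}\label{cor:upgrade}
Let $W$ be any $\dn$-homogeneous norm, $\sigma_0\in C(\R,\R)$ and $\eta>0$. There are $m\in\N$, a $\dn$-homogeneous norm $\|\cdot\|_{\dn}$ that is locally Lipschitz continuous on $\R^n\backslash\{\zero\}$, and $\sigma\in C(\R,\R)$ with
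\[
e^{-\eta}W\leq\|\cdot\|_{\dn}\leq e^\eta W,\qquad\sup_{\R}|\sigma-\sigma_0|\leq\eta,
\]
such that, for all $h$ and $\epsilon$ as in Theorem \ref{thm:main}, the estimate \eqref{eq:error} holds for a homogeneous ANN \eqref{eq:hANN} with $N_\epsilon+1$ neurons.
\end{corollary}
\begin{proof}
Take the norm from claim 2) of Theorem \ref{thm:norm}. Let $P_1,P_2,\dots$ be dense in $C([-1,1])$. Choose $r_k\in(0,1/4)$ so that $|\sigma_0-\sigma_0(k)|\leq\eta/2$ on $J_k=[k-2r_k,k+2r_k]$. Put $\sigma=\sigma_0$ outside the interiors of these intervals and
\[
\sigma(k+r_kt)=\sigma_0(k)+\frac{\eta P_k(t)}{2+2\|P_k\|_{[-1,1]}},\quad|t|\leq1,
\]
and interpolate linearly on the rest of $J_k$. Then $|\sigma-\sigma_0(k)|\leq\eta/2$ on $J_k$, so $|\sigma-\sigma_0|\leq\eta$ on $\R$.

On any compact interval, every continuous function is a uniform limit of functions $c\,\sigma(\lambda t+\beta)+c'$. We use such functions in place of the $g_j$ in the proof of Theorem \ref{thm:main}. One additional neuron, with a zero row of $A$, produces the sum of the constants $c'$.
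\end{proof}

\section{Necessity of the Assumptions}
The activation cannot be arbitrary in claim 3) of Theorem \ref{thm:main}. For the ReLU or the logistic activation, networks with $N$ neurons have finite VC dimension \cite{AB}. So some assignment of signs $\pm1$ to a finite subset of $S$ is matched by none of them. A continuous extension of this assignment with values in $[-1,1]$ is then at a distance at least $1$ from all these networks, whatever the norm is.

We now show that the norm cannot be arbitrary either. Each $f\in C(S)$ extends by \eqref{eq:polar} to a homogeneous function of any degree, and the restriction of \eqref{eq:hANN} to $S$ belongs to $\mathcal R_N$. So it is enough to consider ridge functions on $S$. The first result covers the canonical norms induced by weighted Euclidean norms. Its proof uses the sign-counting method of Maiorov \cite{Maiorov}.

\begin{proposition}\label{prop:ellipsoid}
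Let $n\geq3$ and let $S$ be an ellipsoid. Then, for every $N\in\N$,
\[
\rho_N:=\sup_{\|f\|_S\leq1}\ \inf_{g\in\mathcal R_N}\|f-g\|_S=1.
\]
\end{proposition}
\begin{proof}
Clearly $\rho_N\leq1$. Approximating the residual repeatedly gives $\rho_{kN}\leq\rho_N^k$. So it suffices to bound $\rho_N$ from below, for large $N$, by a negative power of $N$.

After a linear change of variables, $S$ is the Euclidean unit sphere, which we equip with the normalized surface measure. Put $p=(n+1)N$ and $l=p^2$. The space $\mathcal H_l$ of spherical harmonics of degree $l$ satisfies $l\leq\dim\mathcal H_l\leq(l+1)^{n-1}$. Take orthonormal $Y_1,\dots,Y_l\in\mathcal H_l$. For $g\in\mathcal R_N$ with unit directions $a_j$, the Funk--Hecke formula gives
\[
\langle g,Y_i\rangle=\sum_{j=1}^Nc_jY_i(a_j),\quad i=1,\dots,l,
\]
with numbers $c_j$ independent of $i$. The right-hand sides are $l$ polynomials of degree $l+1$ in the $p$ variables $(c_j,a_j)$. By Warren's theorem \cite{Warren}, they realize at most $(4e(l+1)l/p)^p$ sign vectors from $\{-1,1\}^l$. For large $N$ this is less than $2^l$.

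Take a vector $\xi\in\{-1,1\}^l$ that is not realized, and put $f=\sum_i\xi_iY_i$. For each $g\in\mathcal R_N$ there is $i$ with $\xi_i\langle g,Y_i\rangle\leq0$. Hence $\|f-g\|_S\geq|\langle f-g,Y_i\rangle|\geq1$. The addition theorem for spherical harmonics gives $\|f\|_S\leq(l\dim\mathcal H_l)^{1/2}\leq(l+1)^{n/2}$. Thus $\rho_N\geq(p^2+1)^{-n/2}$.
\end{proof}

The next result shows that claim 3) of Theorem \ref{thm:main}, with its bound on the neurons, fails for every continuously differentiable norm. The threshold is the same as for Kolmogorov superpositions, whose inner functions can be Lipschitz continuous \cite{Fridman} but cannot be continuously differentiable \cite{VH}.

\begin{proposition}\label{prop:C1}
Let $n\geq3$, and let $S$ be the unit sphere of a $\dn$-homogeneous norm that is continuously differentiable on $\R^n\backslash\{\zero\}$. For any $N\in\N$, $\Lambda>0$ and $\epsilon\in(0,1)$ there is $f\in C(S)$ with $\|f\|_S\leq1$ such that $\|f-g\|_S>\epsilon$ for every $g\in\mathcal R_N$ whose $N$ terms are bounded on $S$ by $\Lambda$ in absolute value.
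\end{proposition}
\begin{proof}
By Euler's identity, $S$ is a compact $C^1$ hypersurface. Consider the two-dimensional subspaces
\[
\Pi_k=\{x\in\R^3\times\{\zero\}:x_1+kx_2+k^2x_3=0\},\quad k=1,\dots,2N+1.
\]
Any three of them meet only at $\zero$. By compactness there is $\beta>0$ such that each unit vector is at a distance less than $\beta$ from at most two of them. Let $\mathcal A_k$ be the compact set of unit vectors at a distance at least $\beta$ from $\Pi_k$. Then any $N$ unit vectors lie in a common set $\mathcal A_k$.

Choose orthonormal bases $\mathbf n_k,\xi_k$ of $\Pi_k$ with pairwise non-parallel $\mathbf n_k$. Let $p_k$ maximize $\mathbf n_k^\top x$ on $S$. The tangent space at $p_k$ is $\mathbf n_k^\perp$, so these points are different. Near them, $S$ contains disjoint patches
\[
X_k(y)=p_k+y+u_k(y)\mathbf n_k,\quad y\in D_k,
\]
where $D_k\subset\mathbf n_k^\perp$ is a closed ball and $u_k$ is a $C^1$ function with $|\nabla u_k|\leq\beta/2$. Fix continuous probability densities $\chi_k$ supported in the interiors of the $D_k$. Fix also $\phi\in C(\R,[-1,1])$ with $\phi(t+1)=-\phi(t)$ and $\int_0^1\phi^2>\epsilon$. For $\lambda>0$, let $f_\lambda\in C(S)$ satisfy $\|f_\lambda\|_S\leq1$ and $f_\lambda(X_k(y))=\phi(\lambda\xi_k^\top y)$ on each patch.

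For $a\in\mathcal A_k$, let $a'$ be the orthogonal projection of $a$ on $\Pi_k^\perp$. Then $|a'|\geq\beta$. Define $\Phi_a:D_k\to\mathbf n_k^\perp$ by
\[
\Phi_a(y)=y+\frac{(a^\top\xi_k)(\xi_k^\top y)+(a^\top\mathbf n_k)u_k(y)}{|a'|^2}\,a'.
\]
This map changes only the coordinate along $a'$, and the derivative of the new coordinate with respect to the old one is at least $1/2$. So $\Phi_a$ is a $C^1$ diffeomorphism onto its image, and it depends continuously on $a$ in the $C^1$ norm. The images of $\chi_k\,dy$ under $\Phi_a$ therefore have densities $w_a$ that form a compact subset of $L^1(\mathbf n_k^\perp)$.

For $z=\Phi_a(y)$ we have $\xi_k^\top y=\xi_k^\top z$ and $a^\top X_k(y)=a^\top p_k+a'^\top z$. The shift $z\mapsto z+\xi_k/\lambda$ preserves $a'^\top z$ and changes the sign of $\phi(\lambda\xi_k^\top z)$. Hence, for any $g_0\in C(\R,[-\Lambda,\Lambda])$,
\[
\Big|\int\chi_k(y)\phi(\lambda\xi_k^\top y)g_0(a^\top X_k(y))\,dy\Big|\leq\frac\Lambda2\,\|w_a-w_a(\cdot+\xi_k/\lambda)\|_{L^1}.
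\]
As $\lambda\to\infty$, the right-hand side tends to zero uniformly in $k$ and $a\in\mathcal A_k$.

Now let $g$ be as in the statement. We may assume that its directions $a_j$ are unit vectors and, after truncation, that $|g_j|\leq\Lambda$ on $\R$. Choose $k$ such that all $a_j$ lie in $\mathcal A_k$. Then
\[
\|f_\lambda-g\|_S\geq\int\chi_k(y)\phi(\lambda\xi_k^\top y)\,(f_\lambda-g)(X_k(y))\,dy=\int_0^1\phi^2+o(1),
\]
uniformly in $g$. So $f=f_\lambda$ has the required property for large $\lambda$.
\end{proof}

\section{Examples of Homogeneous ANNs}

\subsection{Example 1: Analytic activation functions}
Let $\zeta$ be the Riemann zeta function. We use Voronin's universality theorem in the following form \cite{Steuding}. Let $\mathcal K$ be a compact subset of the strip $1/2<\mathrm{Re}\,s<1$ with connected complement. Then every non-vanishing continuous function on $\mathcal K$ that is holomorphic in its interior is a uniform limit of shifts $\zeta(\cdot+\mathrm ib)$, $b\in\R$. Apply this to the function $3/4+\mathrm it\mapsto g(t)+\mathrm i$ on a vertical segment, where $g\in C(\R,\R)$. It follows that the real-analytic function
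\[
\sigma(t)=\mathrm{Re}\,\zeta(3/4+\mathrm it)
\]
has dense translates, so claim 3) of Theorem \ref{thm:main} applies to it.

A monotone activation costs only a constant factor. Maiorov and Pinkus \cite{MP} constructed a real-analytic, strictly increasing sigmoid for which every element of $\mathcal R_N$ is, on a ball, a uniform limit of networks with $3N$ neurons. By \eqref{eq:geom}, this sigmoid gives \eqref{eq:error} with $3N_\epsilon$ neurons.

\subsection{Example 2: Homogeneous systems}
Let $\dot x=F(x)$ be a system in $\R^n$ whose components $F_i$ are continuous on $\R^n\backslash\{\zero\}$ and homogeneous with respect to a weighted dilation, possibly of different degrees $\nu_i$. Here $\omega_{\dn}=0$, and we can take $m=n^2$. With one norm and one activation, each component is approximated on $\R^n\backslash\{\zero\}$ with the error $\epsilon\|F_i\|_S\|x\|_{\dn}^{\nu_i}$ by
\[
2n^4\lceil2n\ln(1/\epsilon)\rceil
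\]
neurons. This includes non-Lipschitz right-hand sides with fractional powers, such as those of finite-time stable systems.

\subsection{Example 3: Functions without dilation symmetry}
Let $\|\cdot\|_{\dn}$ be an $n^2$-terraced norm for the standard dilation in $\R^n$, given by Theorem \ref{thm:norm}. For $z\in\R^{n-1}$ put $\hat z=(z^\top,1)^\top$ and $V(z)=\|\hat z\|_{\dn}$. The map $z\mapsto\hat z/V(z)$ is a continuous injection into $S$. Hence a continuous function $f$ on a compact set $\Omega\subset\R^{n-1}$ with $\|f\|_\Omega\leq1$ can be transferred to a compact subset of $S$ and extended to $S$ with the same bound. If $\sigma$ has dense translates, then Theorem \ref{thm:main} gives
\[
\Big|f(z)-\sum_{j=1}^{N}\sigma\Big(\frac{a_j^\top\hat z}{V(z)}+b_j\Big)\Big|\leq\epsilon,\quad\forall z\in\Omega,\qquad N=2n^4\lceil2n\ln(1/\epsilon)\rceil.
\]
Thus, after division of the input by one fixed locally Lipschitz scalar function, a single hidden layer of logarithmic width approximates every continuous function. Without this division no such bound holds on a cube of dimension at least two, whatever the continuous activation is \cite{Almira}.

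\section{Conclusion}
The homogeneous norm is a design parameter that can change the order of approximation by a homogeneous ANN. With a terraced norm and a generic continuous activation, the error decays exponentially in the number of neurons, uniformly over all continuous homogeneous functions bounded by $1$ on the unit sphere. Ellipsoidal unit spheres in dimension $n\geq3$ give no uniform decay at all.

These results concern the number of neurons. As in other constructions with special activations \cite{MP,Yarotsky,CWW}, the parameters may be very large and must be stored with high precision, and we make no claim about training. We do not know whether the factor $\ln(1/\epsilon)$ in \eqref{eq:width} is necessary for $n\geq3$, or whether some homogeneous norm admits a width independent of $\epsilon$.

\end{document}
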